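\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{cond}{Condition}[section]
\newtheorem{rem}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{\mathbb R}
\def\N{{\cal N}}
\def\Var{{\rm Var}}
\renewcommand\vec[1]{{\bm #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Detection of Randomly Located Sparse Anomalies\\
under Arbitrary Gaussian Dependence:\\
A Logarithmic Warm-Up Restores the Optimal Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network telescope reports traffic on $p$ ports at once, and a new scanning campaign disturbs only a few of them. The sharp limit for detecting such events, due to Ingster and to Donoho and Jin, assumes independent ports. Monitors therefore remove a low-rank background and hope that the remainder is nearly independent. We show that no such structure is needed when the traffic is Gaussian and anomalies strike ports independently with probability $p^{-\beta}$, $1/2<\beta<1$. For \emph{every} invertible covariance matrix, unknown to the monitor, $O(\log p)$ independent anomaly-free observations suffice to detect anomalies anywhere above the independent-case boundary. The order $\log p$ is necessary in an explicit range above the boundary, even if all marginal distributions are known. With $O(K\log p)$ observations, for $K$ up to a small power of $p$, the variance of each port may be replaced by its residual variance given its best $K-1$ predictors. This order is necessary in the same range. If the model is known and the standardized amplitudes are at most $p^{o(1)}$, it may be replaced by the residual variance given all other ports. The last result extends the detectability bound of Hall and Jin from polynomially decaying correlations to every invertible covariance matrix.
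\end{abstract}

\section{Introduction}

Attacks on Internet services are usually preceded by scans for vulnerable hosts. A network telescope records the packets that these scans send to unused addresses, and it yields one time series for each of $p$ ports. An emerging threat appears as a small shift in a few of the series. It must be found against ordinary traffic that is strongly dependent across ports.

Kartsioukas et al.~\cite{source} propose a two-stage monitor for this task. A warm-up window is used to learn a low-rank background, which is projected out, and the residuals are then thresholded. They justify the second stage by the theory of sparse signals in noise~\cite{ingster,DJ,GS}. This raises the question of what must be true of the traffic, and how long the warm-up must be, for the limits of that theory to be attainable. Their analysis assumes a factor model with incoherent loadings. Even then it does not settle the question: their error bound is shown to vanish when a loading strength $\phi(p)$ grows faster than $p^{5/2}$, whereas bounded loadings force $\phi(p)=O(p)$.

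A more basic question lies underneath. Hall and Jin~\cite{HJ10} argued that independent noise is the hardest case for detecting randomly located signals. Their general theorems require a known correlation matrix with suitable off-diagonal decay. To our knowledge, it has been open whether the independent-case boundary is attainable for every correlation matrix, even a known one.

In this paper we answer both questions for Gaussian traffic and randomly located anomalies of density $p^{-\beta}$, $1/2<\beta<1$. \textbf{The contributions are as follows}:
1) we construct one test that detects at any prescribed strength above the independent-case boundary, for every unknown invertible covariance matrix, after a clean warm-up of effective length $O(\log p)$. With length $O(K\log p)$, for $K$ up to a small power of $p$, it also gains the benefit of the best $K$-sparse filter of each port (Theorem~\ref{thm:upper});
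2) we prove that these lengths have the optimal order in an explicit range above the boundary (Theorem~\ref{thm:lower});
3) for a known model with subpolynomial standardized amplitudes, we remove all structural assumptions from the detectability bound of Hall and Jin. More generally, an orthogonal design is the least favorable of all regression designs (Theorem~\ref{thm:known}); and
4) we deduce that Gaussian factor backgrounds need no incoherence or eigenvalue condition, and that no warm-up is needed under the weak-dependence condition of Gao and Stoev~\cite{GS} when the variances are known (Section~\ref{sec:eval}).

\section{Related Work}

Subspace methods for network anomalies go back to Lakhina et al.~\cite{lakhina}. The detection boundary in independent Gaussian noise was found by Ingster~\cite{ingster}, and Donoho and Jin~\cite{DJ} showed that higher criticism attains it. Strong dependence can degrade that statistic~\cite{HJ08}.

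The closest work is that of Hall and Jin~\cite{HJ10}. For known correlation matrices $\Sigma$ with summable polynomial decay and eigenvalues bounded below, they show that the boundary is rescaled by the diagonal of $\Sigma^{-1}$. Their discussion of an estimated $\Sigma$ calls for a training period longer than the dimension. Tests that estimate a sparse or banded precision matrix appear in~\cite{CLX,CLZ}. In regression, the boundary is known for weakly correlated and for independent random designs~\cite{ACP,ITV}. Kotekal and Gao~\cite{KG} obtain minimax rates for equicorrelated and grouped noise with worst-case signal locations, where correlation can hurt. Each of these results restricts the dependence.

Several of our tools are borrowed. Hermite expansions are a standard way to describe empirical distributions of dependent Gaussian variables~\cite{DT,efron}; we use them to delete the terms through which dependence acts. Our decorrelation step is an energy-decrement argument of the kind used in weak regularity lemmas and correlation rounding~\cite{FK,BRS}. The lower bounds use moment matching~\cite{LNS,CL}, which also underlies tolerant testing~\cite{kania}, and the soft-covering idea of Wyner~\cite{wyner}. The proof of Theorem~\ref{thm:known} uses a form of the identity between information and estimation error~\cite{GSV}.

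\section{Methodology}\label{sec:methodology}

\subsection{Problem Formulation}

Fix $\beta\in(1/2,1)$ and write $\ell=\log p$ and $\alpha=p^{-\beta}$. All limits are as $p\to\infty$. The monitor sees a warm-up window and one further vector,
\begin{equation}\label{eq:model}
\vec x_t=\vec\nu+\vec e_t\quad(t=1,\dots,n),\qquad
\vec x_\star=\vec\nu+\vec u+\vec e_\star .
\end{equation}
The vectors $\vec e_1,\dots,\vec e_n,\vec e_\star\in\R^p$ are centered and jointly Gaussian, each with the same invertible covariance matrix $\Sigma$. They comprise both background and noise. Unless stated otherwise, $\vec\nu$ and $\Sigma$ are unknown. We test
\begin{equation}\label{eq:test}
{\cal H}_0:\ \vec u=0\qquad\text{against}\qquad
{\cal H}_1:\ u(i)=\xi_i\mu_i,\quad i\in[p].
\end{equation}
Here the $\xi_i$ are i.i.d.\ Bernoulli$(\alpha)$ and independent of the traffic, and $\vec\mu\in\R^p$ is a fixed vector of amplitudes with arbitrary signs. The \emph{risk} of a possibly randomized test is the sum of its two error probabilities.

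The benchmark is the curve
\[
\rho^*(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\
(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
\]
Suppose that $\Sigma=I$ and $\vec\nu=0$ are known, the window is independent of $\vec x_\star$, and $\mu_i\equiv\sqrt{2r\ell}$. Then the smallest risk tends to $1$ if $r<\rho^*(\beta)$ and to $0$ if $r>\rho^*(\beta)$~\cite{ingster,DJ}.

A vector is \emph{$K$-sparse} if it has at most $K$ nonzero entries. The variance of port $i$ that survives the best $K$-sparse filter is
\[
v_i(K)=\min\{\vec w^\top\Sigma\vec w:\ w(i)=1,\ \vec w\text{ is $K$-sparse}\}.
\]
It decreases from $v_i(1)=\Sigma_{ii}$ to $v_i(p)=1/(\Sigma^{-1})_{ii}$. We call port $i$ \emph{$(K,r)$-visible} if
\[
\mu_i^2\ \ge\ 2r\,v_i(K)\log p .
\]
The window may be dependent in time, within the following limits.

\begin{cond}[Window condition $W(K,C)$]
For every $\vec w$ with $\vec w^\top\Sigma\vec w=1$:
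\begin{enumerate}
\item[(i)] the covariance matrix of $(\vec w^\top\vec e_t)_{t\le n}$ has operator norm at most $n/(CK\ell)$;
\item[(ii)] $\Var(\E[\vec w^\top\vec e_\star\mid\vec e_1,\dots,\vec e_n])\le1/(CK)$.
\end{enumerate}
\end{cond}

For independent observations, this says exactly that $n\ge CK\log p$.

\subsection{An Algorithm for Detection}

Fix $r\in(\rho^*(\beta),1)$; a larger $r$ can always be replaced by a value in this interval. Put
\begin{equation}\label{eq:kappa}
q=\min(4r,1),\qquad \tau=\sqrt{2q\ell},\qquad
\kappa=1-\beta-(\sqrt q-\sqrt r)^2-\frac{1-q}2 .
\end{equation}
Then $\kappa=r+\frac12-\beta$ if $r\le1/4$, and $\kappa=1-\beta-(1-\sqrt r)^2$ otherwise. Hence $0<\kappa<\min(q,1/2)$.

Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal under $\N(0,1)$. Let $\Pi$ be the orthogonal projection onto the span of the $h_j$ with $j\le\eta\ell$. Define
\[
g_0(x)=1\{|x|>\tau\},\qquad g=g_0-\Pi g_0 .
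\]
A vector $(z_i)_{i\in G}$ \emph{raises an alert} if
\begin{equation}\label{eq:alert}
\sum_{i\in G}g(z_i)>p^{(1-q+\kappa)/2}\qquad\text{or}\qquad
\max_{i\in G}|z_i|>2\sqrt\ell .
\end{equation}
The constants $\eta$ and $\delta_0$ used here and in Algorithm~\ref{alg} are supplied by Proposition~\ref{prop:alert}.

\begin{algorithm}[h]
\caption{Detection without a model for the dependence}\label{alg}
\begin{algorithmic}[1]
\Require $\beta$, $r$, filter size $K$, and the data \eqref{eq:model}.
\State Let $\bar{\vec x}$ be the window mean, $\widehat\Sigma=n^{-1}\sum_t(\vec x_t-\bar{\vec x})(\vec x_t-\bar{\vec x})^\top$, and $[\vec w,\vec w']=\vec w^\top\widehat\Sigma\vec w'$.
\State For each $i$, minimize $[\vec w,\vec w]$ over $K$-sparse $\vec w$ with $w(i)=1$. Call the minimum $\widehat v_i$ and let $\vec w_i$ be a minimizer divided by $\widehat v_i^{1/2}$. (If some $\widehat v_i=0$, accept ${\cal H}_0$.)
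\State Color the ports with at most $2K$ colors, so that $w_i(j)=0$ whenever $i\ne j$ have the same color.
\For{each color class $U$}
\While{$U\ne\emptyset$}
\State Take a maximal $G\subset U$ with $|[\vec w_i,\vec w_j]|\le\delta_0/2$ for all distinct $i,j\in G$.
\State Record $G$ as a \emph{group} and set $U\gets U\setminus G$.
\For{$i\in U$}
\State Pick $j\in G$ with $|[\vec w_i,\vec w_j]|>\delta_0/2$ and set
$\vec w_i\gets\vec w_i-\frac{\delta_0}2\,{\rm sign}([\vec w_i,\vec w_j])\,\vec w_j$.
\EndFor
\EndWhile
\EndFor
\State Set $z_i=\vec w_i^\top(\vec x_\star-\bar{\vec x})+(1-[\vec w_i,\vec w_i])^{1/2}\zeta_i$, with fresh i.i.d.\ $\zeta_i\sim\N(0,1)$.
\State Reject ${\cal H}_0$ if $(z_i)_{i\in G}$ raises an alert for some group $G$.
\end{algorithmic}
\end{algorithm}

For fixed $K$ the running time is polynomial. The algorithm never inverts the full matrix $\widehat\Sigma$, whose rank may be of order $\log p$. It only makes correlations smaller than a \emph{constant}, and this is always possible.

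\begin{lem}[Decorrelation]\label{lem:peel}
Let $\Lambda=\lfloor4/\delta_0^2\rfloor+1$ and $L=2^\Lambda$. If all $\widehat v_i>0$, then Algorithm~\ref{alg} partitions the ports into at most $2K\Lambda$ groups. Each final filter $\vec w_i$ is $LK$-sparse and satisfies $w_i(i)=\widehat v_i^{-1/2}$ and $[\vec w_i,\vec w_i]\le1$. Distinct ports in one group satisfy $|[\vec w_i,\vec w_j]|\le\delta_0/2$.
\end{lem}

\subsection{Weak Correlation Conditions}

Constant correlations are far too large for an ordinary count of exceedances. They can inflate its variance by a power of $p$, and a constant error in the variances biases it by a power of $p$. Removing $\Pi g_0$ cures both defects. A correlation $\rho$ acts on the $j$th Hermite component through the factor $\rho^j$. For $j$ of order $\log p$ and small $\rho$, this factor is below $p^{-2}$. An anomaly, on the other hand, loses almost nothing when a small multiple of $\log p$ components is removed.

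\begin{prop}[Resilience of the alert rule]\label{prop:alert}
There are $\eta,\delta_0>0$, depending only on $(\beta,r)$, with the following property. Let $(z_i)_{i\in G}\sim\N(\vec\theta+\vec s,R)$, where $|G|\le p$ and
\begin{equation}\label{eq:weak}
\|\vec\theta\|_\infty\le\delta_0\sqrt\ell,\qquad
\max_i|R_{ii}-1|\le\delta_0,\qquad
\max_i\#\{j:|R_{ij}|>\delta_0\}\le p^{\delta_0}.
\end{equation}
\begin{enumerate}
\item[(a)] If $\vec s=0$, the probability of an alert is at most $p^{-\kappa/8}$ for large $p$.
\item[(b)] Suppose that $\vec s$ has at most $\sqrt p$ nonzero entries, and that at least $p^{1-\beta-\delta_0}$ of them have modulus at least $(1-\delta_0)\sqrt{2r\ell}$. Then the probability of an alert tends to $1$.
\end{enumerate}
Both statements are uniform in $G$, $\vec\theta$, $\vec s$ and $R$.
\end{prop}

\subsection{Statistical Limits under Arbitrary Dependence}

Our main result places no structural assumption on $\Sigma$.

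\begin{thm}[A short warm-up suffices]\label{thm:upper}
Let $r>\rho^*(\beta)$. There are $\delta>0$ and $C<\infty$, depending only on $(\beta,r)$, such that the risk of Algorithm~\ref{alg} tends to $0$, uniformly over $1\le K\le p^\delta$ and over all models \eqref{eq:model} that satisfy $W(K,C)$ and have at least $p^{1-\delta}$ ports that are $(K,r)$-visible.
\end{thm}

Take $K=1$. Then $C\log p$ independent observations suffice to detect anomalies of $\sqrt{2r\log p}$ standard deviations, whatever $\Sigma$ may be. The case $\Sigma=I$ shows that $\rho^*$ cannot be lowered. \textbf{Thus independence is the least favorable Gaussian dependence, and this remains so when the dependence must be learned from logarithmically many observations.}

Shorter windows fail, and not merely because means and variances have to be estimated. Note that $2\beta-1>\rho^*(\beta)$ for all $\beta\in(1/2,1)$.

\begin{thm}[A shorter warm-up does not]\label{thm:lower}
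Let the observations be independent in time, with $\vec\nu=0$. In each case below there is $c=c(\beta,r)>0$ such that every sequence of tests has worst-case risk at least $1-o(1)$.
\begin{enumerate}
\item[(a)] $0<r<2\beta-1$, $n\le c\log p$ and $\mu_i\equiv\sqrt{2r\ell}$. The worst case is over all $\Sigma$ with unit diagonal.
\item[(b)] $r>0$ is arbitrary, $K_0\le K\le p^{1/8}$ for a suitable $K_0=K_0(\beta,r)$, and $n\le cK\log p$. The worst case is over all $(\Sigma,\vec\mu)$ such that $\Sigma$ has unit diagonal and at least half of the ports are $(K,r)$-visible.
\end{enumerate}
\end{thm}

In case (a) every port is $(K,r)$-visible for every $K$, so (a) covers $K<K_0$. Hence, for $\rho^*(\beta)<r<2\beta-1$ and $K\le p^{\min(\delta,1/8)}$, the shortest independent window that permits the guarantee of Theorem~\ref{thm:upper} has length $\Theta(K\log p)$.

When the model is known, we can go all the way to $K=p$. Algorithm~\ref{alg} does not extend to dense filters, and the proof is different.

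\begin{thm}[Orthogonal designs are least favorable]\label{thm:known}
Let $r>\rho^*(\beta)$. Let $\vec a_1,\dots,\vec a_p$ be any vectors, in a Euclidean space of any finite dimension, with
\[
\sqrt{2r\log p}\ \le\ \min_i\|\vec a_i\|\ \le\ \max_i\|\vec a_i\|\ \le\ p^{o(1)} .
\]
If $\vec Z\sim\N(0,I)$ is independent of the $\xi_i$, then the total variation distance between $\vec Z$ and $\vec Z+\sum_i\xi_i\vec a_i$ tends to $1$.

In particular, if $\vec\nu,\Sigma,\vec\mu$ are known and $2r\log p\le\mu_i^2(\Sigma^{-1})_{ii}\le p^{o(1)}$ uniformly in $i$, then the likelihood ratio test of \eqref{eq:test} based on $\vec x_\star$ has vanishing risk.
\end{thm}

The second statement is the first with $\vec a_i$ equal to $\mu_i$ times the $i$th column of $\Sigma^{-1/2}$. It gives the detectable region of \cite[Theorem~4.2]{HJ10}, for Bernoulli locations, with no decay or eigenvalue assumption.

\begin{rem}
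Random locations cannot be dispensed with. Split the ports into independent blocks of size about $p^{1-\beta}$, with unit variances and correlation $1-1/\ell$ inside each block. Shift one unknown block by $\sqrt{2r\ell}$. The block averages are sufficient, so the task is to detect one shifted mean among about $p^\beta$ normal variables of variance $1-o(1)$. This classical problem is impossible for $r<\beta$, and $\beta>\rho^*(\beta)$.
\end{rem}

\section{Performance Evaluation}\label{sec:eval}

We evaluate the results analytically on versions of the traffic model of~\cite{source}. No experiments are reported.

\subsection{Linear Factor Model}

\begin{cor}\label{cor:factor}
Let $r>\rho^*(\beta)$. There are constants $\delta',C_1,C>0$, depending only on $(\beta,r)$, such that the following holds. Suppose in \eqref{eq:model} that $\vec e_t=B\vec f_t+\vec\epsilon_t$, where $B$ has $1\le k\le p^{\delta'}$ columns and $\Var(\epsilon_t(i))\le1$ for all $i$. Let $|\mu_i|\ge\sqrt{2r\ell}$ for all $i$, and let $K=\lceil C_1k\rceil$. Under $W(K,C)$, Algorithm~\ref{alg}, tuned to a suitable $r'\in(\rho^*(\beta),r)$, has vanishing risk.
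\end{cor}

The loadings may be sparse or nearly collinear, and the factors may have any strength. The noise may be arbitrarily correlated across ports and with the factors.

\subsection{Long-Range Dependent Windows}

Suppose that ${\rm Cov}(\vec e_t,\vec e_{t'})=\gamma_H(t-t')\Sigma$, where $\gamma_H$ is the autocorrelation of fractional Gaussian noise with $H\in[1/2,1)$. Since $\gamma_H\ge0$ and
\[
\sum_{|j|<n}\gamma_H(j)=n^{2H}-(n-1)^{2H}\le2n^{2H-1},
\]
part (i) of $W(K,C)$ holds once $n^{2-2H}\ge2CK\log p$. Fractional Gaussian noise is purely nondeterministic, so its predictable variance vanishes as the lag grows. Part (ii) therefore holds once the gap between the window and $\vec x_\star$ exceeds a number depending only on $H$ and $CK$. For fixed $K$, a polylogarithmic warm-up suffices.

\subsection{Detection without a Warm-Up}

Gao and Stoev~\cite{GS} call correlation matrices \emph{uniformly decreasingly dependent} if, for each $\delta>0$, the number of entries above $\delta$ in any row is bounded uniformly in $p$. We apply this condition to absolute correlations. It covers every stationary sequence whose correlations tend to zero, however slowly. Proposition~\ref{prop:alert} immediately gives the following.

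\begin{cor}
Let $r>\rho^*(\beta)$ and $\vec x\sim\N(\vec\theta+\vec u,R)$. Suppose that the unknown correlation matrix $R$ is uniformly decreasingly dependent and that the unknown deterministic background satisfies $\|\vec\theta\|_\infty=o(\sqrt{\log p})$. Then rule \eqref{eq:alert}, applied to $\vec x$ itself, has vanishing risk for testing $\vec u=0$ against any $\vec u$ whose support has size of order $p^{1-\beta}$ and whose nonzero entries have modulus at least $\sqrt{2r\log p}$.
\end{cor}

Here the locations need not be random. A fixed number of bounded deterministic factors with bounded loadings gives $\|\vec\theta\|_\infty=O(1)$, so such a background need not be filtered at all.

\subsection{Limitations}

The results are asymptotic, and our constants are much too large for direct use. The algorithm is tuned to $(\beta,r)$, and its second step searches over $p^{O(K)}$ supports. Theorem~\ref{thm:upper} assumes an anomaly-free window and does not cover large deterministic trends. We determine the order of the shortest window but not its leading constant.

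\section{Appendix}

Throughout, $p$ is large. We use three standard Hermite identities. If $\zeta,\zeta'$ are jointly normal, standard, and have correlation $\rho$, then $\E h_j(\zeta)h_k(\zeta')=\rho^j1\{j=k\}$. Moreover, for $0\le\rho<1$,
\begin{equation}\label{eq:hermite}
\sum_{j\ge0}\frac{h_j(x)y^j}{\sqrt{j!}}=e^{xy-y^2/2},\qquad
\sum_{j\ge0}\rho^jh_j(x)^2=\frac{e^{\rho x^2/(1+\rho)}}{\sqrt{1-\rho^2}} .
\end{equation}
We also use the following facts~\cite{BLM,LP}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by $y$ or more with probability at most $e^{-y^2/2}$. Next, $\P(\chi^2_m>x)\le2^{m/2}e^{-x/4}$. Finally, let $\vec Z$ be standard Gaussian and let the $N_i$ be Poisson, all independent. The Poincar\'e inequality states that
\begin{equation}\label{eq:poincare}
\Var F(\vec Z,N)\le\E\|\nabla_{\vec Z}F\|^2+\sum_i(\E N_i)\,\E(\Delta_iF)^2,
\end{equation}
where $\Delta_iF$ is the change in $F$ when $N_i$ is increased by one.

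\subsection{Technical Results for the Algorithm}

\subsubsection{Proof of Lemma~\ref{lem:peel}}

Join $i\ne j$ if $w_i(j)\ne0$ or $w_j(i)\ne0$ for the initial filters. Every subgraph has average degree at most $2(K-1)$. Removing vertices of smallest degree one at a time and coloring greedily in reverse order therefore uses at most $2K$ colors.

Fix a color. The index $j$ in the update exists because $G$ is maximal. Initially $[\vec w_i,\vec w_i]=1$. As long as $[\vec w_j,\vec w_j]\le1$, an update lowers $[\vec w_i,\vec w_i]$ by at least $2(\delta_0/2)^2-(\delta_0/2)^2=\delta_0^2/4$. By induction all these quantities stay in $[0,1]$. No port is updated more than $4/\delta_0^2$ times, so the color has at most $\Lambda$ groups. Each round at most doubles the largest support size.

When $\vec w_j$ is used to update $\vec w_i$, it is a combination of initial filters of ports that have the same color and have already left $U$. All of these vanish at $i$, so $w_i(i)$ never changes. The filters of a group are not modified after it is recorded. \qed

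\subsubsection{Proof of Proposition~\ref{prop:alert}}

Choose $\eta\in(0,1/8)$ with $\eta\log(1/\eta)+4\eta\le\kappa/4$. Put $A=e^{2+3/\eta}$ and $\gamma=\sqrt\eta/(3A)$. The constant $\delta_0$ will be small in terms of these numbers and $\kappa$. Write $z_i=\theta_i+s_i+\sigma_i\zeta_i$, with $\sigma_i^2=R_{ii}$ and $\zeta_i$ standard normal.

\emph{Step 1: size of $g$.} The squared norm of $g_0$ under $\N(0,1)$ is at most $p^{-q}$. The Cauchy--Schwarz inequality and \eqref{eq:hermite} with $\rho=\eta$ give
\begin{equation}\label{eq:low}
(\Pi g_0(x))^2\le p^{-q}\eta^{-\eta\ell}\sum_j\eta^jh_j(x)^2
\le2p^{-q+\kappa/4-4\eta}e^{\eta x^2}.
\end{equation}
If $s_i=0$, then $\E e^{\eta z_i^2}\le2p^{2\eta}$ and $\P(|z_i|>\tau)\le p^{-q+O(\delta_0)}$. Hence
\begin{equation}\label{eq:second}
\E g(z_i)^2\le p^{-q+\kappa/2}\le1\qquad\text{when }s_i=0.
\end{equation}

\emph{Step 2: low Hermite coefficients stay negligible.} Let $|\sigma^2-1|\le\delta_0\le2/A^2$ and $w\in\mathbb C$. By \eqref{eq:hermite},
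\[
\sum_j\E h_j(w+\sigma\zeta)\frac{y^j}{\sqrt{j!}}=e^{wy+(\sigma^2-1)y^2/2}.
\]
Apply Cauchy's estimate on the circle $|y|=A\sqrt j$ and use $j!\le j^j$. For $j>\eta\ell$ and $|w|\le\sqrt{\eta\ell}/A$, this gives
\begin{equation}\label{eq:cauchy}
|\E h_j(w+\sigma\zeta)|\le A^{-j}e^{2j}=e^{-3j/\eta}.
\end{equation}
For $s_i=0$, expand $g(z_i)=\sum_jc_{ij}h_j(\zeta_i)$. Also write $g=\sum_{j>\eta\ell}\widehat g_jh_j$, where $|\widehat g_j|\le1$. For complex $y$,
\[
\sum_jc_{ij}\frac{y^j}{\sqrt{j!}}
=\E\big[g(\theta_i+\sigma_i\zeta)e^{y\zeta-y^2/2}\big]
=\sum_{j>\eta\ell}\widehat g_j\,\E h_j(\theta_i+\sigma_iy+\sigma_i\zeta).
\]
Termwise evaluation is valid because $\sigma_i^2<2$, so that the middle expression is a continuous functional of $g\in L^2(\N(0,1))$. If $\delta_0\le\gamma$ and $|y|=\gamma\sqrt\ell$, then \eqref{eq:cauchy} bounds the right side by $2p^{-3}$. A second application of Cauchy's estimate yields
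\begin{equation}\label{eq:coef}
|c_{ij}|\le2p^{-3}\qquad\text{for }0\le j\le\gamma^2\ell.
\end{equation}

\emph{Step 3: coordinates without signal.} Let $s_i=s_k=0$ and $|R_{ik}|\le\delta_0$. The correlation $\rho$ of $\zeta_i$ and $\zeta_k$ has $|\rho|\le2\delta_0$. If $(2\delta_0)^{\gamma^2}\le e^{-3}$, then \eqref{eq:second} and \eqref{eq:coef} give
\[
|\E g(z_i)g(z_k)|=\Big|\sum_jc_{ij}c_{kj}\rho^j\Big|
\le8p^{-6}+(2\delta_0)^{\gamma^2\ell}\le p^{-2}.
\]
There are at most $p^{1+\delta_0}$ other pairs, including the diagonal ones, and we bound these by \eqref{eq:second}. With $\delta_0\le\kappa/4$ and $T_0=\sum_{i:s_i=0}g(z_i)$, we obtain $\E T_0^2\le2p^{1-q+3\kappa/4}$. Thus
\begin{equation}\label{eq:T0}
\P\big(|T_0|>p^{(1-q+\kappa)/2}\big)\le2p^{-\kappa/4}.
\end{equation}
If $\vec s=0$, a union bound also gives $\P(\max_i|z_i|>2\sqrt\ell)\le p^{-1/2}$. This proves (a).

\emph{Step 4: coordinates with signal.} Let $S$ consist of $\lceil p^{1-\beta-\delta_0}\rceil$ of the large entries of $\vec s$, and put $\zeta_i'={\rm sign}(s_i)\zeta_i$. For $i\in S$ we have $|z_i|>\tau$ whenever $\zeta_i'>y$, where
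\[
y=\frac{\tau-(1-\delta_0)\sqrt{2r\ell}+\delta_0\sqrt\ell}{\sqrt{1-\delta_0}}
=(\sqrt q-\sqrt r+O(\delta_0))\sqrt{2\ell}.
\]
Let $y'=y+\delta_0^{1/4}\sqrt\ell$ and $V=\#\{i\in S:\zeta_i'>y'\}$. For small $\delta_0$ we have $y'\le2\sqrt\ell$ and, by \eqref{eq:kappa}, $\E V\ge p^{(1-q)/2+3\kappa/4}$. For a pair with $|R_{ik}|\le\delta_0$,
\[
\P(\zeta_i'>y',\ \zeta_k'>y')\le\P(\zeta_i'+\zeta_k'>2y')
\le e^{-y'^2/(1+2\delta_0)}\le p^{8\delta_0+o(1)}\P(\zeta_i'>y')^2 .
\]
The other pairs contribute at most $p^{\delta_0}\E V$ to $\E V^2$. Hence $\E V^2\le p^{9\delta_0}(\E V)^2$. The Paley--Zygmund inequality gives $\P(V\ge\E V/2)\ge p^{-9\delta_0}/4$.

The $\lceil\E V/2\rceil$th largest of the $\zeta_i'$, $i\in S$, is a $1$-Lipschitz function of a standard Gaussian vector. It exceeds $y'$ with probability at least $p^{-9\delta_0}/4$, so its median is at least $y'-5\sqrt{\delta_0\ell}$. If $\delta_0^{1/4}\ge6\sqrt{\delta_0}$, it therefore exceeds $y$ with probability tending to $1$. In that case $\sum_{i\in S}g_0(z_i)\ge\E V/2$.

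If $\max_i|z_i|>2\sqrt\ell$, an alert is raised. Otherwise \eqref{eq:low} gives $|\Pi g_0(z_i)|\le2p^{-q/2+\kappa/8}$ for every $i$. We apply this to the at most $\sqrt p$ coordinates with $s_i\neq0$, and use $g_0\ge0$ and \eqref{eq:T0}. Outside an event of vanishing probability,
\[
\sum_{i\in G}g(z_i)\ge p^{(1-q)/2}\Big(\tfrac12p^{3\kappa/4}-2p^{\kappa/8}-p^{\kappa/2}\Big)
>p^{(1-q+\kappa)/2}.
\]
This proves (b). \qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Let $\delta=\min\{\delta_0/4,\ \kappa/16,\ (\beta-1/2)/2\}$, $m=2LK$ and $\varepsilon=\delta_0/16$. The constant $C$ will be large in terms of $L$ and $\varepsilon$.

\emph{Step 1: the window.} Let $\vec y$ be centered Gaussian with covariance at most $a\Sigma$. On a fixed support of size $m$, the supremum of $(\vec w^\top\vec y)^2/\vec w^\top\Sigma\vec w$ is stochastically at most $a\chi^2_m$. By a union bound over supports, with probability at least $1-p^{-m}$,
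\begin{equation}\label{eq:sup}
(\vec w^\top\vec y)^2\le10am\ell\,\vec w^\top\Sigma\vec w
\qquad\text{for all $m$-sparse }\vec w .
\end{equation}
By $W(K,C)$, this applies to the window average $\bar{\vec e}$ with $a=1/(CK\ell)$. It also applies to $\tilde{\vec e}=\E[\vec e_\star\mid\vec e_1,\dots,\vec e_n]$ with $a=1/(CK)$. The factor $10am\ell$ equals $20L/C$ and $20L\ell/C$, respectively.

If $\vec w^\top\Sigma\vec w=1$, then $n^{-1}\sum_t(\vec w^\top\vec e_t)^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to $1$ and are at most $1/(CK\ell)$. By Bernstein's inequality, the sum differs from $1$ by more than $\varepsilon/4$ with probability at most $2e^{-c_0\varepsilon^2CK\ell}$, for an absolute $c_0>0$. Take a $1/4$-net of the $\Sigma$-unit sphere on each support of size $m$. There are at most $(9p)^m$ net points in all, and passing from the net to the sphere doubles the error. Since $\widehat\Sigma=n^{-1}\sum_t\vec e_t\vec e_t^\top-\bar{\vec e}\bar{\vec e}^\top$, for large $C$ we have, with probability tending to $1$,
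\begin{equation}\label{eq:rip}
|\vec w^\top(\widehat\Sigma-\Sigma)\vec w|\le\varepsilon\,\vec w^\top\Sigma\vec w
\qquad\text{for all $m$-sparse }\vec w .
\end{equation}
From now on we condition on a window satisfying \eqref{eq:rip} and both instances of \eqref{eq:sup}. Then $0<\widehat v_i\le(1+\varepsilon)v_i(K)$, so Lemma~\ref{lem:peel} applies, and $\vec w_i^\top\Sigma\vec w_i\le2$.

\emph{Step 2: each group satisfies \eqref{eq:weak}.} Let $\Xi$ be the covariance matrix of $\tilde{\vec e}$. Given the window and $\vec u$, the vector $\vec z$ is Gaussian with mean $\vec\theta+\vec s$ and covariance $R$, where
\[
\theta_i=\vec w_i^\top(\tilde{\vec e}-\bar{\vec e}),\qquad
s_i=\vec w_i^\top\vec u,\qquad
R_{ij}=\vec w_i^\top(\Sigma-\Xi)\vec w_j+1\{i=j\}(1-[\vec w_i,\vec w_i]).
\]
By \eqref{eq:sup}, $\|\vec\theta\|_\infty\le\delta_0\sqrt\ell$ for large $C$. The union of the supports of $\vec w_i$ and $\vec w_j$ has size at most $m$, so \eqref{eq:rip} gives $|\vec w_i^\top(\widehat\Sigma-\Sigma)\vec w_j|\le2\varepsilon$. Also $|\vec w_i^\top\Xi\vec w_j|\le2/C\le2\varepsilon$. Hence $|R_{ii}-1|\le\delta_0$, and $|R_{ij}|\le\delta_0$ for distinct ports of one group. By Proposition~\ref{prop:alert}(a), the type I error is at most $2K\Lambda p^{-\kappa/8}+o(1)\to0$.

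\emph{Step 3: power.} The expected number of nonzero $s_i$ is at most $pLK\alpha=o(\sqrt p)$. Some group, determined by the window and the model, contains $M\ge p^{1-2\delta}/(2\Lambda)$ visible ports. With probability tending to $1$, at least $M\alpha/2$ of them have $\xi_i=1$. The expected number of these whose filter also meets another port with $\xi_j=1$ is at most $M\alpha\cdot LK\alpha=o(M\alpha)$. So, with probability tending to $1$, at least $M\alpha/4\ge p^{1-\beta-\delta_0}$ ports of the group have
\[
|s_i|=|\mu_i|\,\widehat v_i^{-1/2}\ge\sqrt{2r\ell/(1+\varepsilon)}\ge(1-\delta_0)\sqrt{2r\ell}.
\]
Proposition~\ref{prop:alert}(b) shows that this group raises an alert with probability tending to $1$. \qed

\subsubsection{Proof of Corollary~\ref{cor:factor}}

Fix $r'\in(\rho^*(\beta),\min(r,1))$ and $\gamma\in(0,1)$ with $r'(1+\gamma)/(1-\gamma)^2\le r$. Take $C_1=4/\gamma^2$, and cover at least half of the ports by disjoint blocks of size $K$.

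Within a block, let $P$ be the orthogonal projection onto the span of the restricted columns of $B$. Then $(I-P)\vec e_t=(I-P)\vec\epsilon_t$ on the block, and the variances of these $K$ coordinates sum to at most $K$. At least $\gamma K/2$ of the variances are therefore at most $1+\gamma$. At most $k/\gamma\le\gamma K/4$ indices have $P_{ii}>\gamma$. For each of the remaining $\gamma K/4$ or more indices, divide the $i$th row of $I-P$ by $1-P_{ii}$. This filter shows that $v_i(K)\le(1+\gamma)/(1-\gamma)^2$. Hence at least $\gamma p/8$ ports are $(K,r')$-visible, and Theorem~\ref{thm:upper} applies, with $\delta'=\delta/2$. \qed

\subsection{Lower Bounds on the Length of the Window}

In both parts we put a prior on $\Sigma$ and show that the two resulting laws of the data merge in total variation. The average risk of any test, and hence its worst-case risk, is then at least $1-o(1)$. Let $d=n+1$. The \emph{history} of a port is the vector in $\R^d$ of its window values followed by its monitored value. Let $\vec\iota$ be the last coordinate vector of $\R^d$.

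\subsubsection{Proof of Theorem~\ref{thm:lower}(a)}

The idea is to hide many small clusters of correlated ports, so that a slight change in their sizes imitates the anomaly.

We may take $n=\lfloor c\ell\rfloor$. Put $\mu=\sqrt{2r\ell}$. Choose $\sigma\in(0,1/2)$ and $\omega>0$ such that $r_1=r/(1-\sigma^2)$ satisfies $r_1+5\omega<2\beta-1$. The constant $c$ will be small in terms of $\sigma$ and $\omega$.

\emph{The prior.} Let $M=\lceil p^{r_1+4\omega}\rceil$ and $m=\alpha p^\omega$. Draw $\pi_1,\dots,\pi_M$ independently and uniformly from $[m,2m]$, and set $\pi_0=1-\sum_{b\ge1}\pi_b$. Our choice of $\omega$ gives
\begin{equation}\label{eq:wild}
p\alpha(1-\pi_0)\le4p^{1+r_1+5\omega-2\beta}\to0 .
\end{equation}
Give each port an independent label $b(i)\in\{0,\dots,M\}$ with law $\pi$. Let $\Sigma_{ii}=1$ and $\Sigma_{ij}=(1-\sigma^2)1\{b(i)=b(j)\}$ for $i\ne j$. Then $\Sigma\succeq\sigma^2I$.

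The traffic can be generated from independent centers $\vec y_b\sim\N(0,(1-\sigma^2)I_d)$ by adding independent $\N(0,\sigma^2I_d)$ noise to $\vec y_{b(i)}$. Write $\Phi_{\vec y}=\N(\vec y,\sigma^2I_d)$. Given $\pi$ and the centers, the histories are i.i.d. Their law under ${\cal H}_0$ is $P_\pi=\sum_b\pi_b\Phi_{\vec y_b}$. Their law under ${\cal H}_1$ is within total variation distance $2\alpha(1-\pi_0)=o(1/p)$ of
\begin{equation}\label{eq:altlaw}
P_\pi+\alpha(\Phi_{\vec y^*}-\Phi_{\vec y_0}),\qquad \vec y^*=\vec y_0+\mu\vec\iota .
\end{equation}

\emph{Centers near $\vec y^*$.} With probability tending to $1$, $\|\vec y_0\|^2\le2d$ and $|\ip{\vec y_0}{\vec\iota}|\le\ell^{1/4}$. Condition on such a $\vec y_0$. On the cube $\vec y^*+[-1,1]^d$ we have $\|\vec y\|^2\le6d+\mu^2+o(\ell)$. The density of each $\vec y_b$, $b\ge1$, is therefore at least $e^{-5d}p^{-r_1-o(1)}\ge p^{-r_1-\omega}$ there.

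We may thus generate $\vec y_b$ by tossing a coin with success probability $p^{-r_1-\omega}$ and, on success, drawing it uniformly from the cube. With probability tending to $1$ there are at least $M'=\lfloor p^{2\omega}\rfloor$ successes. Let $I$ index the first $M'$ of them. The vectors $\vec h_b=\vec y_b-\vec y^*$, $b\in I$, are i.i.d.\ uniform on $[-1,1]^d$.

\emph{Moment matching.} Let $J=\lfloor\omega\ell/8\rfloor$. Let $\vec\psi$ be the vector of orthonormal product Legendre polynomials of total degree at most $J$. It has at most $2^{d+J}$ entries, and each has square at most $3^J$ on the cube. Hence $\|\vec\psi\|^2\le2^d6^J\le p^{\omega/2}$ there. The matrix $H=M'^{-1}\sum_{b\in I}\vec\psi(\vec h_b)\vec\psi(\vec h_b)^\top$ has mean equal to the identity, and its mean squared Frobenius distance from the identity is at most $p^\omega/M'\to0$. So $\|H^{-1}\|\le2$ with probability tending to $1$. On this event define
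\[
\lambda_b=M'^{-1}\vec\psi(\vec h_b)^\top H^{-1}\vec\psi(0)\quad(b\in I),\qquad
\lambda_b=0\quad(b\notin I).
\]
Then $\|\lambda\|_1\le2p^{\omega/2}$, and $\sum_b\lambda_bQ(\vec h_b)=Q(0)$ for every polynomial $Q$ of degree at most $J$. In particular $\sum_b\lambda_b=1$.

Expand $d\Phi_{\vec y^*+\vec h}/d\Phi_{\vec y^*}$ in Hermite polynomials. Its component of degree $j$ is a homogeneous polynomial of degree $j$ in $\vec h$, with squared norm $(\|\vec h\|^2/\sigma^2)^j/j!$. All components of degree at most $J$ cancel in the next difference, so for small $c$,
\[
\Big\|\sum_b\lambda_b\Phi_{\vec y_b}-\Phi_{\vec y^*}\Big\|_{L^1}
\le\|\lambda\|_1\Big(\sum_{j>J}\frac{(d/\sigma^2)^j}{j!}\Big)^{1/2}
\le4p^{\omega/2}\Big(\frac{ed}{\sigma^2J}\Big)^{J/2}\le p^{-2}.
\]

\emph{Conclusion.} Put $\pi'_0=\pi_0-\alpha$ and $\pi'_b=\pi_b+\alpha\lambda_b$ for $b\ge1$. This is a probability vector, because $\alpha\|\lambda\|_1=o(m)$ and $\pi_0\to1$. By \eqref{eq:altlaw} and the last display, the joint law of the histories under ${\cal H}_1$ is within $o(1)$ of $P_{\pi'}^{\otimes p}$.

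The weights $\lambda_b$ depend only on the centers and the coins, which are independent of $\pi$. Given these, the laws of $\pi$ and $\pi'$ are within total variation distance $\alpha\|\lambda\|_1/m\le2p^{-\omega/2}$. Averaging over $\pi$ shows that the two laws of the data merge. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}(b)}

Choose $v\in(0,1)$ with $2rv<2\beta-1$, and put $\mu=\sqrt{2rv\ell}\le\sqrt\ell$. Reserve $K-1$ pools of $M=\lfloor p/(2K)\rfloor$ ports each. These ports carry independent standard normal traffic and have amplitude $0$. Every other port picks one parent from each pool, uniformly and independently. Its traffic is $\sqrt{(1-v)/(K-1)}$ times the sum of its parents, plus independent $\N(0,v)$ noise, and its amplitude is $\mu$. Then $\Sigma$ is invertible with unit diagonal. The ports outside the pools, at least half of all ports, have $v_i(K)\le v$ and are $(K,r)$-visible.

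The pool histories have the same law under both hypotheses. Given them, the other histories are i.i.d. Their density is some $f$ under ${\cal H}_0$ and $(1-\alpha)f+\alpha f_\mu$ under ${\cal H}_1$, where $f_\mu(\vec x)=f(\vec x-\mu\vec\iota)$. Let $\varphi$ be the standard normal density on $\R^d$ and ${\cal L}=f/\varphi$. Averaging over the pools gives $\E{\cal L}(\vec x)=1$.

To compute $\E{\cal L}(\vec x)^2$, take two independent choices of parents. They agree in $j\sim{\rm Bin}(K-1,1/M)$ pools. Put $\rho=(1-v)j/(K-1)$. Integrating out the unshared parents turns each of the two densities into that of $\N(\sqrt\rho\,\vec Z,(1-\rho)I)$, with a common standard normal $\vec Z$. Given $j$, the second moment is thus
\[
(1-\rho^2)^{-d/2}e^{\rho\|\vec x\|^2/(1+\rho)}
\le\exp\Big(j\,\frac{d/v+\|\vec x\|^2}{K-1}\Big)\le p^{j/8}.
\]
The last inequality holds for $\|\vec x\|^2\le42(d+\ell)$ if $c$ is small and $K_0$ is large. For such $\vec x$,
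\begin{equation}\label{eq:cover}
\Var\,{\cal L}(\vec x)\le(1+p^{1/8}/M)^K-1\le p^{-1/2}.
\end{equation}

Call $\vec x$ \emph{good} if $\|\vec x\|^2\le20(d+\ell)$ and both ${\cal L}(\vec x)$ and ${\cal L}(\vec x-\mu\vec\iota)$ lie in $[1/2,2]$. The complement of this ball has mass at most $p^{-2}$ under $\varphi$ and under $\varphi_\mu$. Inside the ball, \eqref{eq:cover} applies at both points. By Chebyshev's inequality and ${\cal L}1\{{\cal L}>2\}\le2({\cal L}-1)^2$, we get $\E\int_{\rm bad}(f+f_\mu)=O(p^{-1/2})$.

The squared Hellinger distance between the two single-port laws is at most
\[
\alpha^2\int_{\rm good}\frac{(f_\mu-f)^2}{f}+\alpha\int_{\rm bad}(f+f_\mu).
\]
The first integral is at most $1+8\int\varphi_\mu^2/\varphi=1+8p^{2rv}$. The expectation of the whole bound is therefore $O(p^{2rv-2\beta}+p^{-\beta-1/2})=o(1/p)$. Squared Hellinger distance is subadditive over independent ports, so the two laws merge. \qed

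\subsection{Proof of Theorem~\ref{thm:known}}

We first show that the relative entropy is at least that of an orthogonal design. We then show that the log-likelihood ratio concentrates, by bounding its variance with the derivative of its mean.

We may assume $r<1$, and we use $q,\tau,\kappa$ from \eqref{eq:kappa}. Let $b=\max(\ell,\max_i\|\vec a_i\|)=p^{o(1)}$. Replacing the $\xi_i$ by Poisson$(\alpha)$ variables costs at most $p\alpha^2\to0$ in total variation. Let $N_i(\cdot)$ be independent Poisson processes of rate $\alpha$, and put
\[
\vec X_t=\sum_i(N_i(t)-\alpha t)\vec a_i,\qquad
\vec m=\alpha\sum_i\vec a_i,\qquad
\Gamma=\alpha\sum_i\vec a_i\vec a_i^\top .
\]
We must distinguish $\vec y=\vec Z$ from $\vec y=\vec Z+\vec X_1+\vec m$.

\emph{Step 1: two easy cases.} Suppose that $\|\Gamma\|\ge b^4$, and let $\vec w$ be a unit top eigenvector. The variable $\ip{\vec w}{\vec X_1}$ has jumps of size at most $b$ and standard deviation at least $b^2$, so it is asymptotically normal after scaling. The test $|\ip{\vec w}{\vec y}|>b$ then has vanishing risk. Next suppose that $\|\Gamma\|<b^4$ and $\|\vec m\|\ge b^3$. By Chebyshev's inequality, the test $\ip{\vec m}{\vec y}/\|\vec m\|>b^3/2$ has vanishing risk. We may therefore assume
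\begin{equation}\label{eq:small}
\|\Gamma\|<b^4,\qquad\|\vec m\|<b^3 .
\end{equation}

\emph{Step 2: the relative entropy is large.} For $t\in[1-1/\ell,1]$, let $\vec Y_t=\vec Z+\sqrt t\,\vec X_t$. Its log-likelihood ratio and its relative entropy with respect to $\vec Z$ are
\[
f_t(\vec y)=\log\E\exp\big(\sqrt t\ip{\vec X_t}{\vec y}-t\|\vec X_t\|^2/2\big),\qquad
D(t)=\E f_t(\vec Y_t).
\]
The function $f_t$ is smooth, convex, bounded below, and at most $\|\vec y\|^2/2$. Its gradient therefore grows at most linearly, and $\nabla f_t(\vec Y_t)=\sqrt t\,\E[\vec X_t\mid\vec Y_t]$.

Write $N_i=N_i(t)$, and let ${\cal I}$ denote mutual information. Then $D(t)=t\E\|\vec X_t\|^2/2-{\cal I}(N;\vec Y_t)$. Since the $N_i$ are independent,
\[
\E\|\vec X_t\|^2=\sum_i\alpha t\|\vec a_i\|^2,\qquad
{\cal I}(N;\vec Y_t)=\sum_i{\cal I}\big(N_i;\vec Y_t,(N_j)_{j<i}\big)
\le\sum_i{\cal I}\big(N_i;\vec Y_t\mid(N_j)_{j\ne i}\big).
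\]
Each term on the right belongs to a scalar Gaussian channel. Consequently $D(t)\ge\sum_iD_i$, where $D_i$ is the relative entropy of $\zeta+\sqrt t\|\vec a_i\|(N_i-\alpha t)$ with respect to $\zeta\sim\N(0,1)$.

Let $Q+\Delta$ and $Q=p^{-q-o(1)}$ be the probabilities that these two variables exceed $\tau$. Separating the cases $N_i\ge1$ and $N_i=0$ gives
\[
\Delta\ge p^{-\beta-(\sqrt q-\sqrt r)^2-o(1)}-p^{-\beta+o(1)}Q
\ge p^{\kappa-(1+q)/2-o(1)} .
\]
Relative entropy dominates squared Hellinger distance, so
\[
D_i\ge(\sqrt{Q+\Delta}-\sqrt Q)^2\ge\tfrac18\min(\Delta,\Delta^2/Q)\ge p^{\kappa-1-o(1)} .
\]
We also have $D(t)\le p\alpha b^2/2$. Hence, uniformly in $t$,
\begin{equation}\label{eq:Dsize}
p^{\kappa-o(1)}\le D(t)\le p .
\end{equation}

\emph{Step 3: a point of slow growth.} Since $\E e^{f_t(\vec Z)}=1$, the variational formula for relative entropy gives $D(t')\ge\E f_t(\vec Y_{t'})$ for all $t'$, with equality at $t'=t$. For $t'>t$,
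\[
\vec Y_{t'}-\vec Y_t=(\sqrt{t'}-\sqrt t)\vec X_t+\sqrt{t'}(\vec X_{t'}-\vec X_t).
\]
The last increment is centered and independent of $\vec Y_t$. Moreover, $\E\ip{\nabla f_t(\vec Y_t)}{\vec X_t}=\E\|\nabla f_t(\vec Y_t)\|^2/\sqrt t\ge0$. Convexity of $f_t$ now shows that $D$ is nondecreasing.

By \eqref{eq:Dsize}, the integral of $(\log D)'$ over $[1-1/\ell,1]$ is at most $\ell$. So there is an interior point $t$ at which $D$ is differentiable and $D'(t)\le2\ell^2D(t)$. Fix it, and write $f,\vec Y,D$ for $f_t,\vec Y_t,D(t)$. Define
\[
R_i=f(\vec Y+\sqrt t\,\vec a_i)-f(\vec Y)-\sqrt t\ip{\vec a_i}{\nabla f(\vec Y)}\ \ge0 .
\]
The function $t'\mapsto\E f(\vec Y_{t'})$ touches $D(\cdot)$ from below at $t$, so the two derivatives agree. We differentiate the Poisson probabilities, the compensator and the factor $\sqrt{t'}$, which the growth bounds on $f$ permit. This gives
\begin{equation}\label{eq:deriv}
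\alpha\sum_i\E R_i+\frac1{2t}\E\|\nabla f(\vec Y)\|^2=D'(t)\le2\ell^2D .
\end{equation}

\emph{Step 4: concentration.} The jumps of $\ip{\vec a_i}{\vec X_t}/b^3$ have modulus at most $1$, and its variance is at most $1$ by \eqref{eq:small}. The Poisson moment generating function gives $\E\exp(|\ip{\vec a_i}{\vec X_t}|/b^3)\le2e$. Put $U(\vec y)=|\ip{\vec a_i}{\nabla f(\vec y)}|/b^3$. By Jensen's inequality, $\E e^{U(\vec Y)}\le2e$.

Adding $\sqrt t\,\vec a_i$ to $\vec Y$ amounts to increasing $N_i$ by one. The Poisson size-bias identity and the Cauchy--Schwarz inequality therefore give
\[
\E e^{U(\vec Y+\sqrt t\vec a_i)/2}=\frac{\E[N_ie^{U(\vec Y)/2}]}{\alpha t}=O(\sqrt p).
\]
By convexity, $R_i\le b^3\{U(\vec Y+\sqrt t\,\vec a_i)+U(\vec Y)\}$. Hence $\E e^{R_i/(4b^3)}\le p$. Since $b\ge\ell$, it follows that $\E R_i^21\{R_i>b^5\}\le1/p$, and so $\E R_i^2\le b^5\E R_i+1/p$. Now \eqref{eq:poincare}, \eqref{eq:small} and \eqref{eq:deriv} yield
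\begin{equation}\label{eq:var}
\Var f(\vec Y)\le(1+2\|\Gamma\|)\,\E\|\nabla f(\vec Y)\|^2+2\alpha\sum_i\E R_i^2
\le p^{o(1)}D=o(D^2).
\end{equation}

\emph{Step 5: the test.} Draw an independent standard normal $\vec Z'$ and form $\tilde{\vec y}=\sqrt t(\vec y-\vec m)+\sqrt{1-t}\,\vec Z'$. Reject if $f(\tilde{\vec y})>D/2$.

Under the alternative, $\tilde{\vec y}$ has the law of $\vec Y+\sqrt t(\vec X_1-\vec X_t)$. By convexity, the value of $f$ at this point is at least
\[
f(\vec Y)+\sqrt t\ip{\nabla f(\vec Y)}{\vec X_1-\vec X_t}.
\]
By \eqref{eq:var}, $f(\vec Y)/D\to1$ in probability. The second term has second moment at most $\|\Gamma\|\,\E\|\nabla f(\vec Y)\|^2=o(D^2)$. So the power tends to $1$.

Under the null, $\tilde{\vec y}\sim\N(-\sqrt t\,\vec m,I)$. A change of measure, the Cauchy--Schwarz inequality and $\E e^{f(\vec Z)}=1$ give
\[
\P(f(\tilde{\vec y})>D/2)\le e^{\|\vec m\|^2/2}\,\P(f(\vec Z)>D/2)^{1/2}
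\le e^{b^6/2-D/4}\to0,
\]
by \eqref{eq:small} and \eqref{eq:Dsize}. The risk vanishes, so the total variation distance tends to $1$. \qed

\end{document}
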